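# Sharp Limits on Connecting a Random Triangular Lattice with Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) can be trained on small windows of a stationary task and deployed on large ones, an approach that has been used to connect wireless teams. Transfer guarantees do not say how close to optimal such a network can be. We settle this, up to constant factors, for minimum-power connectivity on the triangular lattice with independent uniform receiver noise. Among CNNs with receptive radius $R$ and any number of channels, the least squared error per site against the optimal network is $\Theta(R^{-2})$, and the least excess cost per site is $\Theta(R^{-11/4})$. The lower bounds hold for every local algorithm. The upper bounds come from one shift-equivariant rule that outputs a spanning tree of every square window. Local rules that always retain an optimal tree, as in classical topology control, pay $\Omega(R^{-2})$. Finally, we construct a random deployment of task agents on which the best local placement of relays, at arbitrary positions in the plane, also has excess cost $\Theta(R^{-11/4})$.

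## I. Introduction

Many spatial optimization problems are easy on a small region and expensive on a large one. Owerko, Kanatsoulis and Ribeiro [1] proposed to train a CNN on small windows and run it unchanged at scale. For stationary signals, they bound the loss at scale by the training loss plus a border term, which vanishes when the input window covers the receptive fields of the outputs. The analysis was developed in [2], and related bounds now exist for graph neural networks [3]. The application in [1] is mobile infrastructure on demand (MID), where relays are placed to connect task agents [4]. Solutions are scored by the power used along a minimum spanning tree (MST).

These results compare a network with itself at two scales. They leave open how far it must be from the optimum. A CNN decides locally, whereas a link may be redundant because of a distant cycle. Some error should therefore survive any improvement in data, optimization or number of channels.

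Lower bounds for neural and distributed computation of spanning trees are known on worst-case graphs [5], [6]. On the positive side, local algorithms find nearly minimal spanning subgraphs of minor-free graphs [7]. On a planar lattice, solving $R\times R$ tiles separately has excess cost $O(1/R)$ per site. The local MST method of topology control discards links that a nearby cycle proves unnecessary [8], and message-passing networks can detect MST links certified by a small cut [9]. In probability, the large-scale structure of the random planar MST has been tied to near-critical percolation [10], [11], and the cost of changing a given fraction of its links has been studied without a locality constraint [12]. We know of no earlier matching bounds in the radius for a random planar MST.

In this paper, we obtain such bounds for the model of [10], viewed as an image-to-image task. Our contributions are the following.

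- **(C1)** Prove that on this task every rule of radius $R$ has squared error $\Omega(R^{-2})$ and excess cost $\Omega(R^{-11/4})$ per site.
- **(C2)** Construct a shift-equivariant rule that attains both rates, and show that rules which always retain an MST cannot attain the second.
- **(C3)** Construct a random MID deployment on which $R^{-11/4}$ is the optimal rate for local relay placement.

**Notation:** Lattice distances and diameters use the maximum norm, and $Q(v,s)$ is the box of radius $s$ around $v$. Sites are ordered lexicographically. The positive constants $c,C$ may change from line to line. They are absolute, except in Section V and Appendix D.

## II. Learning to Connect a Stationary Network

We first define the task and then the models that attempt it.

### A. Minimum-Power Networks

Agents occupy the sites of $\Lambda=\{1,\dots,N\}^2$. Two sites share a *link* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This is the triangular lattice in oblique coordinates. The input image $X$ gives the noise level $X_v\in(0,1)$ at each receiver and is zero outside $\Lambda$.

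In the channel model of [1], the power needed at a fixed distance is proportional to the noise. A link must serve its noisier end, so we give it the cost
$$w(uv)=\max(X_u,X_v).$$
A set of links $G$ that splits $\Lambda$ into $k(G)$ components has cost
$$J(G)=\sum_{e\in G}w(e)+2\,(k(G)-1).\tag{1}$$
The second term charges a fixed price for each link that must be added afterwards. Our lower bounds therefore also cover models that sometimes fail to connect the team.

As in [10], we order links by $\max(X_u,X_v)$ and break ties by $\min(X_u,X_v)$. Let $T$ be the MST for this order. It minimizes $J$.

### B. Convolutional Networks and Local Rules

**Definition 1.** A *rule of radius $R$* assigns to each link $e$ a real number $\Phi_e$. This number depends on $X$ only through the box $Q(u,R)$, where $u$ is the smaller endpoint of $e$. It may also depend on $e$, on $N$ and on a shared random seed independent of $X$. The rule selects the links $G=\{e:\Phi_e>1/2\}$.

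A CNN with $L$ layers, filters supported in $[-K/2,K/2]^2$ and one output channel per link direction is a rule of radius $LK/2$. We take $K$ even and allow biases and any number of hidden channels. Definition 1 also covers strided networks and positional encodings.

We measure a rule by its squared error, as in [1], and by its excess cost:
$$\mathcal L(\Phi)=\limsup_{N\to\infty}\frac1{N^2}\,\mathbb E\sum_e\big(\Phi_e-\mathbf 1_{e\in T}\big)^2,\qquad
\Gamma(\Phi)=\limsup_{N\to\infty}\frac{\mathbb E[J(G)-J(T)]}{N^2}.$$

## III. The Cost of a Finite Receptive Field

Our main result needs two assumptions.

**Assumption 1.** The values $X_v$, $v\in\Lambda$, are independent and uniform on $(0,1)$.

The input is thus a window of a bounded stationary signal with no spatial correlation. Its law does not depend on $R$.

**Assumption 2.** The model is a rule of integer radius $R\ge1$.

Nothing is assumed about its size or about how it is trained.

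**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) Every rule satisfies*
$$\mathcal L(\Phi)\ge cR^{-2},\qquad \Gamma(\Phi)\ge cR^{-11/4}.$$

*(b) There is a deterministic, shift-equivariant, $\{0,1\}$-valued rule $\Phi^\star$, the same for all $N$, that almost surely selects a spanning tree of $\Lambda$ and satisfies*
$$\mathcal L(\Phi^\star)\le CR^{-2},\qquad \Gamma(\Phi^\star)\le CR^{-11/4}.$$
*These two inequalities also hold for some ReLU CNN of radius $R$.*

*(c) If the selected links almost surely contain a spanning tree of minimum cost, then $\Gamma(\Phi)\ge cR^{-2}$.*

Parts (a) and (c) are proved in Appendix B, and part (b) in Appendix C.

The exponent is $11/4=2+3/4$. A local rule must make on the order of one mistake per receptive field. A good rule arranges for these mistakes to exchange links of nearly equal cost. The difference can be reduced to order $R^{-3/4}$, the width of the critical window of percolation at scale $R$, and no further. By part (c), a rule that only discards provably unnecessary links loses a factor of at least order $R^{3/4}$.

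Theorem 1 also limits what a training window can deliver. In [1], [2], transfer from an input window of width $A$ and an output window of width $B$ is lossless when $A\ge B+LK$.

**Corollary 1.** *Under Assumption 1, a CNN with $A\ge B+LK$ has $\mathcal L\ge cA^{-2}$ and $\Gamma\ge cA^{-11/4}$. Conversely, suppose it imitates the rule $\Phi^\star$ of radius $R=LK/2$ with expected squared error $\varepsilon$ per site of the output window. Then $\Gamma\le CR^{-11/4}+8\varepsilon$.*

*Proof.* The first claim follows from $R\le A/2$. For the second, stationarity gives the same error $\varepsilon$ at all sites away from the boundary of $\Lambda$. So at most $4\varepsilon$ links per site are selected differently, in expectation. Each changes (1) by at most $2$. ∎

In this regime, excess cost $\gamma$ per site therefore requires windows of width of order $\gamma^{-4/11}$. That width suffices if the imitation error is $O(\gamma)$.

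## IV. Constructing an Optimal Local Rule

We now describe $\Phi^\star$. Fix $r=2^m$ with $m\ge1$. The rule first grows a forest $F\subseteq T$, whose components we call *fragments*, and then joins the fragments. It uses fair coins, which are removed in Appendix C.

**Step 1: settled links.** For each link $e$, consider the graph formed by $e$ and all earlier links. Put $e$ in $F$ if, in that graph, it lies on no cycle and its component has diameter less than $r$.

**Step 2: merging.** For $i=0,\dots,m$ in turn, perform the following round eight times. Call a fragment *active* if its diameter is less than $2^i$. Each active fragment tosses a fresh coin, held by its largest site. If the coin shows tails, the fragment adds its earliest outgoing link to $F$, unless that link leads to another active fragment showing tails.

This is controlled fragment growth [13] with random star contraction [14]. We call the final fragments *cells*. The *root* is the cell containing $(N,N)$.

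**Step 3: routes.** Let $u$ be the largest site of a cell other than the root. Put $u^+=u+(1,0)$ if this site is in $\Lambda$, and $u^+=u+(0,1)$ otherwise. We define a simple path $P_u$ from $u$ to $u^+$, called a *route*.

If $Q(u,2r)\not\subseteq\Lambda$, the route is the link $uu^+$. Otherwise, choose a circuit $\sigma_u$ around $u$ in the annulus $r\le\|x-u\|\le2r$ whose largest noise value is least. Run Prim's algorithm from $u$, and separately from $u^+$, until it reaches $\sigma_u$. Choose $P_u$ in the union of $\sigma_u$ and the two resulting trees. Then
$$P_u\subseteq (T\cup\sigma_u)\cap Q(u,2r).\tag{2}$$
Remaining choices are made by a fixed shift-invariant convention.

**Step 4: pointers.** Each cell other than the root considers the routes that visit it and picks the one with the largest starting site. Its *pointer* is the link by which that route leaves the cell for the last time. The output $G$ consists of $F$ and all pointers.

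The preferred direction in Step 4 rules out cycles of every length, although no cell sees far. Directed random trees avoid cycles in the same way [15]. Here the direction is imposed on only $O(r^{-2})$ links per site.

## V. Mobile Infrastructure on Demand

In MID, the input is a set $\mathcal X\subset\mathbb R^2$ of task agents. The output is a finite set $\mathcal Y\subset\mathbb R^2\setminus\mathcal X$ of relays. The experiments in [1] report the number of relays and the power along the MST of all agents, with path loss exponent $n=2.52$. We combine these quantities using a price $\kappa$ per relay:
$$\mathcal C(\mathcal Y)=\kappa|\mathcal Y|+\min_S\sum_{xy\in S}\|x-y\|_2^n ,$$
where $S$ ranges over the spanning trees of $\mathcal X\cup\mathcal Y$.

A *placement rule of radius $R$* chooses the relays in each region using only the task agents within distance $R$ of that region. The relays may lie anywhere, and $S$ is optimized globally afterwards.

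We represent the image $X$ by a deployment. Draw $\Lambda$ as an equilateral lattice with a large spacing $M$, and fix a small $\epsilon>0$. In the middle of each link $e$, leave a gap of length $g_e$, where
$$g_e^n=1+2^{n-1}\epsilon\, w(e).$$
The *convoy* of a site $v$ consists of task agents along the half-links at $v$, from $v$ to the ends of the gaps. On each half-link, the first step has length $\epsilon(1+X_v)/2$. The rest is divided into the fewest equal steps of length at most $\epsilon$. In particular, $X_v$ can be read from the convoy.

Let $\mathcal X$ be the union of the convoys. It has bounded density and a finite range of dependence. Away from the boundary, its law is invariant under lattice shifts.

**Theorem 2.** *Let $n>1$ and $\kappa>0$, and let Assumption 1 hold. One can choose $M$, $\epsilon$ and the unit of length so that, for all sufficiently large $R$,*
$$cR^{-11/4}\le\inf\ \limsup_{N\to\infty}\frac{\mathbb E[\mathcal C(\mathcal Y)-\min\mathcal C]}{N^2}\le CR^{-11/4}.$$
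*The infimum is over placement rules of radius $R$. The constants depend only on $n$ and $\kappa$.*

The proof is in Appendix D. The lower bound applies to any CNN pipeline in which both drawing the input image and extracting the relays are local operations. The upper bound uses the exact positions of the task agents.

## VI. Conclusions

We determined, up to constants, how well a finite receptive field can connect a triangular lattice with independent uniform noise. The squared error decays as $R^{-2}$ and the excess cost as $R^{-11/4}$. No improvement in training can beat these rates, and attaining the second requires discarding some optimal links. The same cost exponent governs free relay placement on an explicit random deployment.

We have not determined the rate for the uniformly scattered agents used in [1]. We also give no bound on the number of channels or training samples needed to imitate $\Phi^\star$.

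## Appendix A. Percolation Estimates

At level $p$, a site is *open* if $X_v\le p$ and *closed* otherwise. We use planar duality, the Harris and BK inequalities, and two known estimates.

**(P1)** There are $\delta,c_0\in(0,1/4)$ with the following property. If $s\ge1$ and $|p-\frac12|\le c_0s^{-3/4}$, a rectangle of width $s$ and length at most $100s$ has an open lengthwise crossing with probability at least $\delta$. The same holds for closed crossings.

**(P2)** For $t>0$, the probability that $Q(v,41s)$ contains a path of diameter at least $s$ with all values at most $\frac12-t$ is at most $C\exp(-c\,s\,t^{4/3})$. The same holds for paths with all values at least $\frac12+t$.

In terms of the characteristic length, these are the crossing and uniform decay estimates of [16, Secs. 3.2 and 7.4]. That length is of order $|p-\frac12|^{-4/3}$. This follows from Kesten's scaling relation [17] and the four-arm exponent [18], in the up-to-constants form of [19, Thm. 1.3].

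## Appendix B. Proof of the Lower Bounds

By conditioning on the seed, we may assume that the rule is deterministic. Fix $p$. Call a link *light* if $w(e)\le p$, that is, if both its ends are open. Call it *heavy* otherwise. Let $E_p$ be the set of light links, and let $H=G\cup E_p$.

A box is *defective* if it contains

1. an entire component of $H$, or
2. a cycle of $H$ that uses a heavy link.

**Lemma 1.** *If $|p-\frac12|\le c_0R^{-3/4}$, every box $Q(z,12R)\subseteq\Lambda$ is defective with probability at least $\delta^{12}/4$.*

*Proof.* We couple four inputs, each with a bounded density, such that the box is defective for at least one of them.

*Geometry.* Translate $z$ to the origin and define the annuli
$$\mathcal A_1=\{4R\le\|x\|\le5R\},\quad \mathcal A_2=\mathcal A_1+(4R,4R),\quad \mathcal A_3=\{10R\le\|x\|\le11R\}.$$
Each is the union of four overlapping rectangles of width $R$, its *sides*. The third annulus surrounds the other two. The first two intersect exactly in
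$$S_1=[-R,0]\times[4R,5R],\qquad S_2=[4R,5R]\times[-R,0].$$
These squares are $4R$ apart, and no side meets both.

Let $\mathcal E^+$ be the event that all sides of $\mathcal A_1$ and $\mathcal A_3$ have open lengthwise crossings. Let $\mathcal E^-$ be the event that all sides of $\mathcal A_2$ have closed lengthwise crossings. By (P1) and the Harris inequality, $\mathbb P(\mathcal E^+)\mathbb P(\mathcal E^-)\ge\delta^{12}$.

*Coupling.* Let $\xi$ denote the values outside $S_1\cup S_2$. The functions $\mathbb P(\mathcal E^+\mid\xi)$ and $\mathbb P(\mathcal E^-\mid\xi)$ depend on disjoint sets of sites. Hence
$$\rho(\xi)=\frac{\mathbb P(\mathcal E^+\mid\xi)\,\mathbb P(\mathcal E^-\mid\xi)}{\mathbb P(\mathcal E^+)\,\mathbb P(\mathcal E^-)}$$
is a probability density. Draw $\xi$ from $\rho$.

Given $\xi$, we can write $\mathcal E^\pm=I_1^\pm\cap I_2^\pm$, where $I_j^\pm$ is an event on $S_j$. Opening sites preserves $I_j^+$, and closing sites preserves $I_j^-$. Draw values $\xi_j^\pm$ on $S_j$ conditioned on $I_j^\pm$. By the Harris inequality and Strassen's coupling theorem, we can arrange that every site open in $\xi_j^-$ is open in $\xi_j^+$. Do this independently for $j=1,2$.

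For $a,b\in\{+,-\}$, let $X^{ab}=(\xi,\xi_1^a,\xi_2^b)$. The numerator of $\rho$ is the product of the four probabilities $\mathbb P(I_j^\pm)$. So the density of $X^{ab}$ with respect to the law of $X$ is at most
$$\frac{\rho(\xi)}{\mathbb P(I_1^a)\,\mathbb P(I_2^b)}\le\delta^{-12}.\tag{3}$$

For a function $f$ of the input, write $\Delta f=f^{++}-f^{+-}-f^{-+}+f^{--}$. This vanishes if $f$ depends on at most one of the two squares.

*Counting light components.* Fix an open circuit $\sigma$ around the hole of $\mathcal A_3$. It is common to the four inputs. Let $U$ be the graph of all sites and links on or inside $\sigma$.

Let $E^{ab}$ be the light links of $U$ for the input $X^{ab}$. Let $Z^{ab}$ be their cycle space over $\mathbb F_2$, and let $k^{ab}$ be the number of components they form, counting isolated sites. The coupling gives
$$E^{++}=E^{+-}\cup E^{-+},\qquad E^{--}=E^{+-}\cap E^{-+}.$$
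Since $k^{ab}=|V(U)|-|E^{ab}|+\dim Z^{ab}$ and $Z^{--}=Z^{+-}\cap Z^{-+}$, we obtain
$$\Delta k=\dim Z^{++}-\dim(Z^{+-}+Z^{-+}).\tag{4}$$

Fix closed crossings of the four sides of $\mathcal A_2$ in $X^{--}$. The left and bottom crossings meet at a site $y\in[-R,0]^2$. The top and right crossings meet at a site $y'\in[8R,9R]^2$. Both sites are closed in all four inputs.

In $X^{-+}$, the left and top crossings remain closed and join $y$ to $y'$. In $X^{+-}$, the bottom and right crossings do so. Therefore every element of $Z^{+-}+Z^{-+}$ has equal winding numbers modulo 2 around $y$ and $y'$. However, $X^{++}$ has an open circuit in $\mathcal A_1$ that surrounds $y$ and not $y'$. By (4), $\Delta k\ge1$.

*Counting selected links.* Let $h$ be the number of heavy links of $G$ in $U$. No receptive field meets both squares, so $\Delta h=0$.

Suppose the box is not defective for one of the inputs. Then each site of $U$ has a path in $H$ that leaves the box. By planarity this path meets $\sigma$, so $H\cap U$ is connected. Every heavy link of $H\cap U$ is a bridge, because it lies on no cycle. Hence $h=k-1$ for that input.

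This cannot hold for all four inputs, since $\Delta h\ne\Delta k$. A union bound and (3) give $1\le4\delta^{-12}\,\mathbb P(\text{the box is defective})$. ∎

*Proof of Theorem 1(a) and (c).* Place $\lfloor N/(26R)\rfloor^2$ boxes of radius $12R$ in $\Lambda$ so that no link touches two of them. Let $d_p$ be the number of defective boxes at level $p$.

Let $h_p$ be the number of heavy links of $G$. By Kruskal's algorithm, $T$ has $k(E_p)-1$ heavy links. Integrating over levels, as is standard for random MSTs [20], gives
$$J(G)-J(T)=\int_0^1\Big(\big[h_p+k(G)-k(E_p)\big]+\big[k(G)-1\big]\Big)\,dp.\tag{5}$$

Suppose $n_1$ boxes have a defect of the first kind and $n_2$ have one of the second kind. Deleting one heavy link from each of $n_2$ disjoint cycles leaves the components of $H$ unchanged. Thus
$$k(G)\ge k(H)\ge k(E_p)-(h_p-n_2),$$
and the first bracket in (5) is at least $n_2$. Also $k(H)\ge n_1$, and $k(H)\ge2$ if $n_1\ge1$. So the second bracket is at least $n_1/2$.

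The integrand is therefore at least $d_p/2$. Applying Lemma 1 on the interval $|p-\frac12|\le c_0R^{-3/4}$ yields
$$\mathbb E[J(G)-J(T)]\ge \frac{c_0\delta^{12}}{4}\,R^{-3/4}\Big\lfloor\frac N{26R}\Big\rfloor^2 .$$
This is the bound on $\Gamma$.

Now take $p=1/2$, and let $T'$ be any spanning tree of minimum cost. The graph $T'\cup E_p$ is connected. By the cut property, each of its heavy links is a bridge. Hence every defective box is touched by a link on which $G$ and $T'$ disagree. For $T'=T$, that link contributes at least $1/4$ to the squared error. This proves the bound on $\mathcal L$.

Finally, suppose $G\supseteq T'$. Then every defect is of the second kind, and its cycle contains a heavy link outside $T'$. So $J(G)-J(T')\ge d_{1/2}/2$, which proves (c). ∎

## Appendix C. Proof of the Upper Bounds

**Lemma 2.** *The rule of Section IV has radius $O(r)$. The forest $F$ is contained in $T$, every cell has diameter less than $33r$, and $G$ is a spanning tree.*

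*Proof.* Step 1 adds links of $T$ by Kruskal's criterion, and Step 2 does so by the cut property.

Step 1 has radius $O(r)$. Each resulting fragment lies in the component examined for its latest link, so it has diameter less than $r$.

In a round of phase $i$, each new fragment consists of one old fragment together with some active fragments attached directly to it. The largest diameter therefore grows by at most $2\cdot2^i$. A decision in this round needs the previous forest, the noise and the coins only within distance $O(2^i)$. Summing over the rounds gives radius $O(r)$ and diameter less than $r+16\sum_{i\le m}2^i<33r$. Steps 3 and 4 inspect only cells and routes, so they also have radius $O(r)$.

Suppose a cell $D$ picks the route $P_u$. Its own route was a candidate, so $u$ is at least as large as every site of $D$. Thus $u^+\notin D$, and the pointer exists.

Let the pointer enter the cell $D'$. Then $P_u$ visits $D'$. Unless $D'$ is the root, it picks either a route with a larger starting site or a later link of $P_u$. Following pointers can therefore never return to a cell, and must end at the root. Each cell is a tree and each cell other than the root has one pointer, so $G$ is a spanning tree. ∎

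The next lemma is a version, for this model, of the crossing bounds of [11]. We include a proof.

**Lemma 3.** *Let $\nu(v,s)$ be the largest number of vertex-disjoint subtrees of $T$ that meet $Q(v,s)$ and have diameter at least $s$. If $Q(v,2s)\subseteq\Lambda$, then $\mathbb E\,\nu(v,s)^2\le C$.*

*Proof.* The claim is trivial for $s<12$. Otherwise put $h=\lfloor s/12\rfloor$. Each subtree contains a path in $Q(v,2s)$ along which one coordinate changes by at least $6h$. This path crosses, the short way, one of a fixed family of $O(1)$ rectangles of size $4s\times3h$. It suffices to bound the number of disjoint crossings by $T$ of one such rectangle.

Let $\gamma_1,\dots,\gamma_k$ be disjoint bottom-to-top crossings in $T$, listed from left to right. We may assume that they meet the top and bottom only at their ends. Divide the rectangle into three horizontal strips of height $h$, and take $p=1/2$. We claim that the region between $\gamma_i$ and $\gamma_{i+1}$, including both paths, contains an open or a closed vertical crossing of one strip.

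If all sites of $\gamma_i$ in the middle strip are open, the claim holds. Otherwise, let $x$ be a closed one, and let $e$ be a link of $\gamma_i$ at $x$. Consider the cut between the two components of $T-e$. Each of its links costs at least $w(e)>1/2$, and so has a closed endpoint.

Every triangle contains zero or two links of the cut. Follow the cut from triangle to triangle, starting from $e$ on the right of $\gamma_i$. The cut contains no link of $T$ other than $e$. The sequence therefore stays between $\gamma_i$ and $\gamma_{i+1}$ until it reaches the top or bottom. It cannot close up earlier, since it would have to return to $e$ from the left.

Consecutive links of the sequence share a triangle, so their closed endpoints are equal or adjacent. This gives a closed path from $x$ to the top or bottom and proves the claim.

Taking odd $i$ gives $\lfloor k/2\rfloor$ disjoint crossings, each of one of six types, according to its strip and its state. By (P1) and duality, a crossing of a given type exists with probability at most $1-\delta$. By the BK inequality, the number of disjoint crossings of that type has a geometric tail. ∎

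**Lemma 4.** *Let $\psi:\Lambda\to[0,1]$ be determined by $X$. Suppose that $\mathbb E\max_{Q(z,r)\cap\Lambda}\psi^2\le\mu^2$ for all $z\in\Lambda$. Then*
$$\mathbb E\sum_{\text{cells }D}\min_D\psi\le C\mu N^2r^{-2}+O(rN).$$

*Proof.* Let $W$ be the same sum taken over the current fragments. After Step 1, $\mathbb EW\le\mu N^2$.

In phase $i$, take the boxes $Q(z,2^i)$ with $z\in2^i\mathbb Z^2$ and $Q(z,2^{i+1})\subseteq\Lambda$. They cover all but $O(rN)$ sites. Inactive fragments are disjoint subtrees of $T$ of diameter at least $2^i$. Their contribution to $W$ is therefore at most
$$V_i=\sum_z\nu(z,2^i)\max_{Q(z,2^i)}\psi+O(rN).$$
By Lemma 3 and the Cauchy–Schwarz inequality, $\mathbb EV_i\le C\mu N^24^{-i}+O(rN)$.

Given $X$ and the earlier coins, an active fragment attaches to another fragment with probability at least $1/4$. Its term then disappears from $W$, and the term of the receiving fragment does not increase. So one round turns $W$ into $W'$ with
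$$\mathbb EW'\le\tfrac34\,\mathbb EW+\tfrac14\,\mathbb EV_i.$$
Since $(3/4)^8<1/8$, the value $W_i$ after phase $i$ satisfies $\mathbb EW_i\le\frac18\mathbb EW_{i-1}+\mathbb EV_i$. Iterating gives $\mathbb EW_m\le C\mu N^24^{-m}+O(rN)$. ∎

*Proof of Theorem 1(b).* For bounded $R$, it suffices to join each site $u\ne(N,N)$ to $u^+$. Otherwise, take the largest $r=2^m$ for which the radius bound in Lemma 2 is at most $R$. Then $r\ge cR$.

*Squared error.* Both $G$ and $T$ are spanning trees containing $F$. So $|G\triangle T|$ is at most twice the number of cells. Lemma 4 with $\psi=1$ gives $\mathcal L\le Cr^{-2}$.

*Excess cost.* Consider paths of diameter at least $r$ in $Q(v,40r)\cap\Lambda$. Let $\psi(v)$ be the largest $t\ge0$ for which some such path has all values at most $\frac12-t$, or all values at least $\frac12+t$. Put $\psi(v)=0$ if there is no such $t$. Integrating (P2) shows that Lemma 4 applies with $\mu=Cr^{-3/4}$.

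Since $|G|=|T|$,
$$J(G)-J(T)=\sum_{e\in T\setminus G}\big(\tfrac12-w(e)\big)+\sum_{e\in G\setminus T}\big(w(e)-\tfrac12\big).\tag{6}$$

For the first sum, contract the cells in $T$ and orient the resulting tree towards the root. This assigns each $e\in T\setminus F$ to a distinct cell $D$ that it touches. Step 1 did not add $e$, so the component examined there has diameter at least $r$. Hence, within distance $r+1$ of $e$, there is a path of diameter at least $r$ with all values at most $w(e)$. As $D$ has diameter less than $33r$, this gives $\frac12-w(e)\le\min_D\psi$.

In the second sum, each $e$ is the pointer of a distinct cell $D$. Apart from $O(rN)$ links near the boundary, (2) shows that $e$ lies on some circuit $\sigma_u$. Let $q\ge w(e)$ be the largest value on $\sigma_u$. No circuit around the annulus has all values below $q$. By duality, a path with all values at least $q$ crosses the annulus. It has diameter at least $r$ and lies within distance $4r$ of $e$. Hence $w(e)-\frac12\le\min_D\psi$.

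Thus (6) is at most $2\sum_D\min_D\psi+O(rN)$. Lemma 4 gives $\Gamma\le Cr^{-11/4}$.

*Removing the coins.* Use the binary digits $b+1,\dots,b+8(m+1)$ of $X_v$ as the coins at $v$. Lemma 2 holds for any values of the coins.

Obtain $X'$ from $X$ by resampling these digits. Then $X'$ satisfies Assumption 1, is independent of the coins, and differs from $X$ by at most $2^{-b}$ at each site. The algorithm uses noise values only to compare sites within distance $O(r)$ and to recognize the padding. So the runs on $X$ and $X'$, with the same coins, agree on whether a given link lies in $F$ and in $G$ with probability $1-O(r^42^{-b})$.

The optimal costs for $X$ and $X'$ differ by at most $2^{-b}N^2$. Consequently, the expected number of cells and the expected excess cost change by $O(r^42^{-b})$ per site. Taking $b$ large preserves both bounds and defines $\Phi^\star$.

*Realization by a CNN.* The three outputs of $\Phi^\star$ at a site are a fixed bounded Borel function of a $(2R+1)\times(2R+1)$ patch. ReLU networks with one hidden layer are dense in $L^2$ of the unit cube [21]. So one convolutional layer followed by one pointwise layer imitates $\Phi^\star$ with any squared error $\varepsilon>0$ per interior site. This CNN has $\mathcal L\le2\mathcal L(\Phi^\star)+2\varepsilon$ and $\Gamma\le\Gamma(\Phi^\star)+8\varepsilon$. Take $\varepsilon=R^{-11/4}$. ∎

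## Appendix D. Proof of Theorem 2

Choose the unit of length so that $\kappa=(1-3^{1-n})/2$. Bridging a unit gap with $j$ relays costs at least
$$f(j)=\kappa j+(j+1)^{1-n}.$$
This function is strictly convex, and $f(0)=f(2)=1$. Hence $\beta=f(1)<1$, and
$$f(j)\ge\beta+\tfrac13(1-\beta)(j+1)\qquad\text{for integers }j\ge0,\ j\ne1.\tag{7}$$
We choose a large length $\ell_0$, then $M$ much larger than $\ell_0$, and then $\epsilon$ small.

Say that a relay *marks* a link if it is within distance $M/5$ of the link's midpoint. A relay marks at most one link. Let $G(\mathcal Y)$ be the set of marked links, and let $\mathcal C_0$ be the total power of the MSTs of the individual convoys. We will show that
$$\mathcal C(\mathcal Y)\ge\mathcal C_0+\beta(N^2-1)+\epsilon J(G(\mathcal Y)).\tag{8}$$

This implies the theorem. A relay at the midpoint of $e$ bridges its gap at cost $\beta+\epsilon w(e)$. So equality holds in (8) when $\mathcal Y$ is the set of midpoints of a spanning tree. It follows that
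$$\mathcal C(\mathcal Y)-\min\mathcal C\ge\epsilon\,[J(G(\mathcal Y))-J(T)],$$
with equality for such sets.

For a placement rule of radius $R$, the set $G(\mathcal Y)$ is selected by a rule of radius $O(R)$. Theorem 1(a) gives the lower bound. Conversely, we can read $X$ from the convoys and place relays at the midpoints of the links selected by $\Phi^\star$ of radius $\lfloor cR\rfloor$. Theorem 1(b) gives the upper bound.

*Decomposition.* To prove (8), let $S$ be an optimal tree on $\mathcal X\cup\mathcal Y$. It is a Euclidean MST, so its degrees are at most six. Cut $S$ at every task agent to obtain *pieces*. A piece with $j$ relays and $t$ task agents has at most $5j+1$ edges, and $t-1\le4j+1$. Its *price* is $\kappa j$ plus the power of its edges.

Call a piece *internal* if it is a single edge within one convoy. Let $\sum'$ denote a sum over the other pieces. The sum of $t-1$ over all pieces is $|\mathcal X|-1$. The internal edges can therefore be completed to spanning trees of the convoys by adding $\sum'(t-1)-(N^2-1)$ edges, each of length at most $\epsilon$. Hence
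$$\mathcal C(\mathcal Y)\ge\mathcal C_0+\epsilon^n(N^2-1)+{\sum}'\big(\text{price}-\epsilon^n(t-1)\big).\tag{9}$$

Half-links at different sites are at least $cM$ apart, unless they are the two halves of one link. So a piece of total length at most $\ell_0$ that touches several convoys touches exactly two. It crosses the gap of one link $e$, and its relays mark $e$.

Call such a piece *regular* if $j=1$ and $t=2$. Its price is at least $\beta+\epsilon w(e)$. Call every other non-internal piece *irregular*.

*Irregular pieces.* Let $a$ be the least number of lattice links needed to connect the sites whose convoys the piece touches. We claim that
$$\text{price}\ge(\beta+2\epsilon)a+\epsilon(5j+1).\tag{10}$$
Let $\ell$ be the total length of the piece. There are four cases.

1. If $a=0$, then $j\ge1$ and the price is at least $\kappa j$. This suffices for small $\epsilon$.
2. Suppose $\ell>\ell_0$. Summing $d\le1+d^n$ over the edge lengths $d$ shows that the price is at least $c(\ell+j)$. The piece is covered by a chain of $O(1+\ell/M)$ discs of radius $M$, so $a\le C(1+\ell/M)$. These two constants do not depend on $\ell_0$ or $M$. Thus (10) holds when $\ell_0$ and $M$ are large and $\epsilon$ is small.
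3. Suppose $\ell\le\ell_0$, $a=1$ and $j\ne1$. The piece contains a path across a gap of length at least one. Its price is at least $f(j)$, and (7) gives (10).
4. Suppose $\ell\le\ell_0$, $a=1$, $j=1$ and $t\ge3$. Two task agents of the piece belong to one convoy. Paths in an MST minimize the longest edge, so the relay is within $\epsilon$ of that convoy. It is then at least $1-\epsilon$ from the other. The price is at least $\kappa+(1-\epsilon)^n$, which exceeds $\beta+8\epsilon$ for small $\epsilon$.

By (10), each irregular piece contributes at least $(\beta+2\epsilon)a+\epsilon j$ to the sum in (9).

*Summation.* Since $S$ is connected, the links of the regular pieces, together with $a$ links for each irregular piece, connect $\Lambda$. There are at least $N^2-1$ of these links, counted with multiplicity. Substituting into (9) gives
$$\mathcal C(\mathcal Y)\ge\mathcal C_0+\beta(N^2-1)+\epsilon\Big(\sum_{\text{regular}}w(e)+\sum_{\text{irregular}}(j+2a)\Big).$$

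The set $G(\mathcal Y)$ contains the links of all regular pieces and at most $\sum_{\text{irregular}}j$ other links. It has at most $1+\sum_{\text{irregular}}a$ components. The expression in parentheses is therefore at least $J(G(\mathcal Y))$, which proves (8). ∎

## References

[1] D. Owerko, C. I. Kanatsoulis, and A. Ribeiro, "Solving large-scale spatial problems with convolutional neural networks," arXiv:2306.08191, 2023.

[2] D. Owerko, C. I. Kanatsoulis, J. Bondarchuk, D. J. Bucci Jr, and A. Ribeiro, "Transferability of convolutional neural networks in stationary learning tasks," arXiv:2307.11588, 2023.

[3] R. Garcia Camargo, Z. Wang, and A. Ribeiro, "Scalability of graph neural network policies in wireless communication networks," arXiv:2609.06066, 2026.

[4] D. Mox, V. Kumar, and A. Ribeiro, "Learning connectivity-maximizing network configurations," *IEEE Robot. Autom. Lett.*, 2022.

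[5] A. Loukas, "What graph neural networks cannot learn: depth vs width," in *Proc. ICLR*, 2020.

[6] A. Azarmehr, S. Behnezhad, R. Jayaram, J. Łącki, V. Mirrokni, and P. Zhong, "Massively parallel minimum spanning tree in general metric spaces," arXiv:2408.06455, 2024.

[7] R. Levi, D. Ron, and R. Rubinfeld, "Local algorithms for sparse spanning graphs," arXiv:1402.3609, 2014.

[8] N. Li, J. C. Hou, and L. Sha, "Design and analysis of an MST-based topology control algorithm," in *Proc. IEEE INFOCOM*, 2003.

[9] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang, "The expressive power of random-feature MPNNs across graph sizes," arXiv:2610.12809, 2026.

[10] C. Garban, G. Pete, and O. Schramm, "The scaling limits of the minimal spanning tree and invasion percolation in the plane," *Ann. Probab.*, 2018.

[11] M. Aizenman, A. Burchard, C. M. Newman, and D. B. Wilson, "Scaling limits for minimal and random spanning trees in two dimensions," *Random Struct. Algorithms*, 1999.

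[12] D. Aldous, C. Bordenave, and M. Lelarge, "Near-minimal spanning trees: a scaling exponent in probability models," *Ann. Inst. H. Poincaré Probab. Statist.*, 2008.

[13] S. Kutten and D. Peleg, "Fast distributed construction of small $k$-dominating sets and applications," *J. Algorithms*, 1998.

[14] G. L. Miller and J. H. Reif, "Parallel tree contraction and its application," in *Proc. IEEE FOCS*, 1985.

[15] P. A. Ferrari, C. Landim, and H. Thorisson, "Poisson trees, succession lines and coalescing random walks," *Ann. Inst. H. Poincaré Probab. Statist.*, 2004.

[16] P. Nolin, "Near-critical percolation in two dimensions," *Electron. J. Probab.*, 2008.

[17] H. Kesten, "Scaling relations for 2D-percolation," *Comm. Math. Phys.*, 1987.

[18] S. Smirnov and W. Werner, "Critical exponents for two-dimensional percolation," *Math. Res. Lett.*, 2001.

[19] H. Du, Y. Gao, X. Li, and Z. Zhuang, "Sharp asymptotics for arm probabilities in critical planar percolation," arXiv:2205.15901v1, 2022.

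[20] F. Avram and D. Bertsimas, "The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach," *Ann. Appl. Probab.*, 1992.

[21] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 1993.
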